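\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\K}{\mathcal K}
\newcommand{\Hur}{\mathcal H}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{\bfseries Robust Strictly Positive Real Synthesis\\ for Convex Polynomial Families\\ with Prescribed Uncertainty Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $L$ be a linear space of real polynomials of maximal degree $d$. Consider all compact convex Hurwitz-stable families of monic polynomials, of all degrees $n>d$, that vary only in the directions of $L$. We prove that they all have common equal-degree strictly positive real numerators if and only if $\dim L\le1$, or $L$ has a single parity, or $L=\Span\{1,s-cs^2\}$ with $c\ge0$. For rational filters there is a dichotomy. If every connected stability region in the directions of $L$ is convex, then $2d$ poles always suffice. Otherwise the required number of poles is unbounded in each degree $n\ge\max\{6,d+1\}$.
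\end{abstract}

\section{Introduction}
Convergence proofs for adaptive output-error schemes require a fixed filter whose quotient by an unknown Hurwitz polynomial is strictly positive real (SPR)~\cite{DB}. Anderson et al.~\cite{ADKKM} showed that a stable polytope of polynomials always has a rational filter of this kind, with no a priori bound on its degree. Bianchini, Tesi, and Vicino~\cite{BTV} obtained such a bound for ellipsoids. The best possible outcome is a filter without poles, that is, a common numerator of the same degree as the family.

For interval families, the degrees in which this outcome is guaranteed are now known. Xu, Dou, Ji, Wang, and Yu~\cite{Sextic} constructed a numerator for every stable monic sextic box by imposing four double contacts. Counterexamples in degrees ten and higher followed~\cite{High}, and~\cite{Sharp} showed that the last affirmative degree is nine for monic boxes and eight when the leading coefficient varies. Xin and Pan~\cite{XinPan} independently treated degrees six and nine of the latter problem.

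Two other positive results have a different character. A stable segment has a common numerator~\cite{YWA,Segment}. So does a stable family with a fixed even or odd part, an observation that goes back to Hollot, Huang, and Xu~\cite{HHX} and that settles the degenerate case of the sextic construction~\cite[Lemma~2.3]{Sextic}. These results restrict neither the degree nor the nominal polynomial. Their only hypothesis concerns the \emph{directions} in which the polynomial may move. Such directions are usually fixed by the way physical parameters enter a model, whereas the admissible parameter set is not. We ask which other spaces of directions guarantee synthesis, and how many poles the remaining spaces require.

This paper answers both questions for monic families. Beyond the two known cases, only the planes $\Span\{1,s-cs^2\}$, $c\ge0$, guarantee a numerator in all degrees. The number of poles is bounded precisely when all connected stability regions in the given directions are convex. This ties SPR synthesis to the convex directions of Rantzer~\cite{Rantzer}, and to the convex stability regions studied by Henrion and \v Sebek~\cite{HS} and in PID design~\cite{Bajcinca}. It also shows how much the sextic theorem owes to independence of the coefficients. If only the coefficients of $1$ and $s^3$ in a sextic vary, but range over a stable polygon instead of a rectangle, no fixed number of poles suffices.

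The method extends the double contacts of~\cite[Proposition~4.1]{Sextic}. There, four marginally stable corners impose four conditions on the numerator. Here, a curved stability boundary imposes a continuum of conditions, and a polygonal boundary with many edges imposes more conditions than the degree can absorb. In either case the multiplier is determined up to an even factor, so that its existence and its least degree can be read off. Nonnegative limits of numerators are also used in~\cite{Sharp,XinPan,Segment}, and the edge argument of Section~\ref{sec:flat} has a counterpart for the sides of a Kharitonov rectangle in~\cite[Proposition~2.6]{Sharp}.

\section{Problem formulation and multiplier reduction}\label{sec:problem}
Let $\Hur_n$ be the set of monic real Hurwitz polynomials of degree $n$. A \emph{filter with $m$ poles} for $\K\subset\Hur_n$ is a quotient $\beta/\chi$, with $\chi\in\Hur_m$ and $\beta$ real and monic of degree $n+m$, such that
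\begin{equation}\label{eq:spr}
\Ree\frac{\beta(i\omega)}{\chi(i\omega)p(i\omega)}>0\qquad(p\in\K,\ \omega\in\R).
\end{equation}
Write $\nu(\K)$ for the least such $m$. Thus $\nu(\K)=0$ means that $\K$ has a common equal-degree SPR numerator.

Let $L\subset\R[s]$ be a nonzero finite-dimensional linear space, and let $d$ be the largest degree of its members. For $n>d$, an \emph{$L$-family} of degree $n$ is a nonempty compact convex subset of $\Hur_n$ contained in one coset $p+L$. Put
\[
\nu_n(L)=\sup\{\nu(\K):\K\text{ is an $L$-family of degree }n\},\qquad
\nu(L)=\sup_{n>d}\nu_n(L).
\]
A \emph{stability region} of $L$ is a connected component of a set $\Hur_n\cap(p+L)$ with $n>d$.

\begin{theorem}\label{thm:zero}
One has $\nu(L)=0$ if and only if one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item $\dim L=1$;
\item all members of $L$ are even, or all are odd;
\item $L=\Span\{1,\,s-cs^2\}$ for some $c\ge0$.
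\end{enumerate}
\end{theorem}

Sufficiency in case~(i) is the segment theorem~\cite{YWA}, \cite[Theorem~2.2]{Segment}: every segment contained in $\Hur_n$ has a common SPR numerator of degree $n$. We use it as a known result.

The second theorem needs some notation. For a real polynomial $q$, write $q(s)=E_q(-s^2)+sO_q(-s^2)$, so that $q(i\omega)=E_q(t)+i\omega O_q(t)$ with $t=\omega^2$. Put
\[
\mathbf q(t)=\bigl(E_q(t),O_q(t)\bigr),\qquad
w_q=\det(\mathbf q,\mathbf q')=E_qO_q'-O_qE_q'.
\]
Pairs are regarded as column vectors. The polynomial $q$ is a \emph{convex direction} if
\begin{equation}\label{eq:rantzer}
t\,w_q(t)\le\max\{0,-E_q(t)O_q(t)\}\qquad(t>0).
\end{equation}
For $\theta(\omega)=\arg q(i\omega)$ one has $|q(i\omega)|^2\theta'=E_qO_q+2tw_q$. Hence~\eqref{eq:rantzer} is Rantzer's condition $\theta'\le|\sin2\theta|/(2\omega)$. His theorem~\cite{Rantzer} shows that, under this condition, the segment from $p$ to $p+q$ lies in $\Hur_n$ whenever its endpoints do.

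Call $L$ \emph{flat} if $\det(\mathbf q_1,\mathbf q_2)\equiv0$ for all $q_1,q_2\in L$. Call it a \emph{Rantzer plane} if it is two-dimensional, is not flat, and consists of convex directions.

\begin{theorem}\label{thm:finite}
The following statements are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $\nu(L)\le2d$;
\item $\nu_n(L)<\infty$ for at least one $n\ge\max\{6,d+1\}$;
\item every stability region of $L$ is convex;
\item $L$ is flat or is a Rantzer plane.
\end{enumerate}
\end{theorem}

Propositions~\ref{prop:flat} and~\ref{prop:plane} give formulas for $\nu(L)$ in the two cases of~(d). For a set of uncertain coefficients, the answer is the same in every degree from six onward.

\begin{corollary}\label{cor:coeff}
Let $n\ge6$, let $\varnothing\ne S\subset\{0,\dots,n-1\}$, and put $L_S=\Span\{s^j:j\in S\}$. Then
\[
\nu_n(L_S)=
\begin{cases}
0&\text{if all elements of $S$ have the same parity, or }S=\{0,1\},\\
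1&\text{if }S=\{j,j+1\}\text{ with }j\ge1,\\
\infty&\text{otherwise.}
\end{cases}
\]
\end{corollary}

We begin by replacing~\eqref{eq:spr} with a closed condition. For real polynomials $W$ and $p$, put
\begin{equation}\label{eq:pairing}
\pair Wp(t)=E_W(t)E_p(t)+tO_W(t)O_p(t)=\Ree\bigl(W(i\omega)\overline{p(i\omega)}\bigr).
\end{equation}
This polynomial in $t$ has degree at most $(\deg W+\deg p)/2$. A \emph{weak multiplier} for a set $\Omega$ is a nonzero real polynomial $W$ with $\pair Wp\ge0$ on $[0,\infty)$ for every $p\in\Omega$.

\begin{lemma}\label{lem:weak}
Let $\Omega\subset\Hur_n$ be convex, relatively open, and of positive dimension, and let $m\ge0$. If $\Omega$ has a weak multiplier of degree at most $n+2m$, then $\nu(\K)\le m$ for every compact convex $\K\subset\Omega$. If it has none, then $\nu(\K)>m$ for some polytope $\K\subset\Omega$.
\end{lemma}
\begin{proof}
Put $D=n+2m$. A filter with at most $m$ poles gives the weak multiplier $\beta(s)\chi(-s)$, of degree at most $D$. For each $p\in\Omega$, the weak multipliers for $\{p\}$ of degree at most $D$ and unit coefficient norm form a compact set. If every polytope in $\Omega$ has such a filter, these sets have the finite intersection property, and so have a common point. This proves the second assertion.

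Now let $W$ be a weak multiplier for $\Omega$ with $\deg W\le D$. For $\deg V\le D$, the function
\[
\Phi_V(p,t)=\frac{\pair Vp(t)}{(1+t)^{n+m}}
\]
extends continuously to $t=\infty$, with value $(-1)^m[s^D]V$. For fixed $t\in[0,\infty]$, the function $\Phi_W(\cdot,t)$ is affine and nonnegative on the relatively open set $\Omega$. It is therefore positive throughout $\Omega$ or identically zero. Let $Z$ be the set of $t$ for which it is zero.

If $\pair Wp\equiv0$, then $W(s)p(-s)=-W(-s)p(s)$, and the Hurwitz polynomial $p$ divides $W$. This happens for only finitely many $p\in\Omega$. For any other $p$, the pairing is a nonzero polynomial of degree at most $n+m$, and its positive zeros are multiple. Hence there are at most $n+m\le D$ distinct points $\pm i\sqrt t$ with $t\in Z\setminus\{\infty\}$. At each of them, the values of $\K$ form a compact convex set that omits zero. By separation and interpolation, there is a real $V$ with leading term $(-1)^ms^D$ such that $\Phi_V>0$ on $\K\times Z$. The same inequality holds near $\K\times Z$, and away from this set $\Phi_W$ has a positive lower bound. Thus $W_1=W+\varepsilon V$ satisfies $\Phi_{W_1}>0$ on $\K\times[0,\infty]$ for small $\varepsilon>0$.

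In particular, $W_1$ has degree $D$ and no imaginary zero, and $W_1(0)>0$. If it has $m'$ zeros in the right half-plane, the argument of $W_1(i\omega)/p(i\omega)$, $p\in\K$, changes by $(m-m')\pi$ on $[0,\infty)$. This argument starts at zero and stays in $(-\pi/2,\pi/2)$, so $m'=m$. Therefore $W_1$ is a positive multiple of $\beta(s)\chi(-s)$ with $\chi\in\Hur_m$ and $\beta\in\Hur_{n+m}$, and~\eqref{eq:spr} follows.
\end{proof}

Every $L$-family lies in a set $\Omega$ of this kind in its own coset, obtained by adding a small open ball of $L$. All lower bounds will come from the following observation.

\begin{lemma}\label{lem:contact}
Let $W$ be a weak multiplier for $\Omega$, and let $p$ be in the closure of $\Omega$. If $\mathbf p(\tau)=0$ for some $\tau>0$, then $\pair Wp$ vanishes at $\tau$ together with its derivative. In particular,
\begin{equation}\label{eq:contact}
E_W(\tau)E_p'(\tau)+\tau O_W(\tau)O_p'(\tau)=0.
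\end{equation}
\end{lemma}
\begin{proof}
The pairing is nonnegative on $[0,\infty)$ by continuity, and it vanishes at the interior point $\tau$.
\end{proof}

\section{Flat spaces and contacts along edges}\label{sec:flat}
Let $L$ be flat. Divide the two components of a nonzero member by their greatest common divisor. This gives a polynomial $M$ with $E_M,O_M$ coprime, and every member of $L$ has the form $a(-s^2)M(s)$ with $a\in\R[t]$. By coprimality,
\begin{equation}\label{eq:M}
M=s^\sigma N,\qquad\sigma\in\{0,1\},\qquad N(s)\text{ and }N(-s)\text{ are coprime}.
\end{equation}
Let $k_-$ and $k_+$ count the zeros of $N$ in the open left and right half-planes. Then $k:=\deg N=k_-+k_+$, and $k=0$ is exactly case~(ii) of Theorem~\ref{thm:zero}.

Put $M^\perp=s^{1-\sigma}N$. Its components are also coprime, and $\pair{M^\perp}M\equiv0$. Consequently,
\begin{equation}\label{eq:perp}
\pair WM\equiv0\quad\Longleftrightarrow\quad W=b(-s^2)M^\perp\text{ for some }b\in\R[t],
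\end{equation}
and the same holds with $M$ and $M^\perp$ exchanged. The polynomial $h_p=\pair{M^\perp}p$ depends only on the coset $p+L$. A Hurwitz polynomial has no nonconstant even factor. For Hurwitz $p$, therefore, $h_p\equiv0$ only if $p$ is a constant multiple of $M$.

Let $\mathcal P$ be the set of monic Hurwitz polynomials, of any degree $\ge0$, that are not constant multiples of $M$. It contains $\Hur_n$ for $n>d$. For $p\in\mathcal P$, let $z(p)$ be the number of sign changes of $h_p$ on $(0,\infty)$, and put
\begin{equation}\label{eq:gamma}
\gamma(p)=\left\lceil\frac{\deg M^\perp+2z(p)-\deg p}{2}\right\rceil.
\end{equation}

The next lemma is the singular-frequency argument familiar from PID design~\cite{Bajcinca}.

\begin{lemma}\label{lem:cells}
Every stability region of a flat space is convex.
\end{lemma}
\begin{proof}
Fix $p\in\Hur_n$ with $n>d$. If a member of $p+L$ vanishes at $i\sqrt\tau$ with $\tau>0$, then $\tau$ is one of the finitely many zeros of $h_p$. For each such $\tau$, the equation $\mathbf p(\tau)+a(\tau)\mathbf M(\tau)=0$ defines a hyperplane of the coset or the empty set. The same is true of the condition for a root at the origin. The members with no imaginary root thus form the complement of finitely many hyperplanes. The components of this complement are convex, and the number of right-half-plane roots is constant on each.
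\end{proof}

\begin{proposition}\label{prop:flat}
Let $L$ be flat with $\dim L\ge2$. If $k=0$, then $\nu(L)=0$. If $k\ge1$, then
\begin{equation}\label{eq:flatvalue}
\nu(L)=\max_{p\in\mathcal P}\gamma(p),\qquad
\max\{k_-,k_+\}\le\nu(L)\le k.
\end{equation}
In particular, $\nu(L)=k$ when all zeros of $N$ lie on the same side of the imaginary axis.
\end{proposition}
\begin{proof}
We first estimate $\gamma$. The polynomial $h_p$ has degree at most $(k+1-\sigma+\deg p)/2$, and it vanishes at zero if $\sigma=0$. Hence $2z(p)\le\deg p+k-1+\sigma$, which gives $\gamma(p)\le k$. If $k\ge1$, then $1\in\mathcal P$ and $h_1(t)=\Ree M^\perp(i\omega)$. On $\omega>0$, the argument of $M^\perp(i\omega)$ starts at $(1-\sigma)\pi/2$ modulo $\pi$ and changes by $(k_--k_+)\pi/2$. It therefore crosses at least $(|k_--k_+|-2+\sigma)/2$ odd multiples of $\pi/2$. This gives $\gamma(1)\ge\max\{k_-,k_+\}$.

For the upper bound on $\nu(L)$, let $p$ belong to an $L$-family of degree $n$. Choose $b$ of degree $z(p)$ with $bh_p\ge0$ on $[0,\infty)$. Then $W=b(-s^2)M^\perp$ has pairing $bh_p$ with every member of $p+L$, and $\deg W\le n+2\gamma(p)$. Lemma~\ref{lem:weak} gives $\nu(L)\le\max\{0,\max\gamma\}$. This also settles $k=0$.

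It remains to assume $\nu(L)\le m$ and prove $\gamma(p_0)\le m$ for a given $p_0\in\mathcal P$. We construct a stability region with many edges. Take independent members $a_1(-s^2)M$ and $a_2(-s^2)M$ of $L$, and put $\alpha=(a_1,a_2)$. Choose $J$ so large that
\begin{equation}\label{eq:J}
n:=\deg p_0+2J>d,\qquad 4J>n+2m+\deg M.
\end{equation}
Since $a_2/a_1$ is not constant, there are $t_1,\dots,t_J>0$ at which $h_{p_0}$ and $\det(\alpha,\alpha')$ do not vanish, and for which the vectors $\alpha(t_j)$ are pairwise independent. Write $\omega_j=\sqrt{t_j}$. For $x\in\R^2$, and for constants $c_j>0$ specified below, put
\[
p_{\varepsilon,x}(s)=p_0(s)\prod_{j=1}^J(s^2+2\varepsilon c_js+t_j)
+\varepsilon\bigl(x\cdot\alpha(-s^2)\bigr)M(s).
\]
At $\varepsilon=0$ this is $P=p_0\prod_j(s^2+t_j)$. Its simple root $i\omega_j$ continues to a root
\[
\zeta_j=i\omega_j-\varepsilon\left(c_j+\bigl(x\cdot\alpha(t_j)\bigr)\frac{M(i\omega_j)}{P'(i\omega_j)}\right)+O(\varepsilon^2),
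\]
uniformly for bounded $x$. The number $P'(i\omega_j)$ is a nonzero real multiple of $ip_0(i\omega_j)$. Thus $h_{p_0}(t_j)\ne0$ implies that $M(i\omega_j)/P'(i\omega_j)$ has nonzero real part. We can therefore choose $c_j$ so that
\begin{equation}\label{eq:roots}
\Ree\zeta_j=\varepsilon c_j(u_j\cdot x-1)+O(\varepsilon^2),
\end{equation}
where $u_j$ is a unit vector parallel to $\alpha(t_j)$. These unit vectors are distinct.

For small $\varepsilon>0$, let $\Omega$ be the component of the stable members of $\{p_{\varepsilon,x}:x\in\R^2\}$ that contains $p_{\varepsilon,0}$. It is convex by Lemma~\ref{lem:cells}. Let $h$ be the common value of $h_p$ on this plane. As $\varepsilon\to0$, it tends to $h_{p_0}\prod_j(t_j-t)$. For small $\varepsilon$, it therefore has at least $z(p_0)+J$ sign changes on $(0,\infty)$, and exactly one zero $\tau_j$ near each $t_j$.

For each $j$, choose two independent vectors $y$ with $u_j\cdot y>1$ and $u_l\cdot y<1$ for all $l\ne j$. If $\varepsilon$ is small, then by~\eqref{eq:roots} the segment from $x=0$ to $x=y$ leaves $\Omega$, and only $\zeta_j$ and its conjugate can reach the imaginary axis along it. The squared crossing frequency is a zero of $h$ near $t_j$, so it equals $\tau_j$. We obtain two distinct boundary points $\hat p,\check p$ of $\Omega$ that vanish at $i\sqrt{\tau_j}$. Their difference is $a(-s^2)M$, where $a$ is a nonzero combination of $a_1,a_2$. Here $a(\tau_j)=0$, and $a'(\tau_j)\ne0$ because $\det(\alpha,\alpha')(\tau_j)\ne0$.

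Fix such an $\varepsilon$. By Lemma~\ref{lem:weak}, $\Omega$ has a weak multiplier $W$ of degree at most $n+2m$. Put $R=\pair WM$. Lemma~\ref{lem:contact} shows that $aR=\pair W{\hat p}-\pair W{\check p}$ vanishes to second order at $\tau_j$. Hence $R(\tau_j)=0$. Now take any $p=\hat p+\tilde a(-s^2)M$ in $\Omega$. Since $p$ is Hurwitz, $\tilde a(\tau_j)\ne0$. The nonnegative polynomial $\pair Wp=\pair W{\hat p}+\tilde aR$ vanishes at $\tau_j$, and so does its derivative. It follows that $R'(\tau_j)=0$.

Thus $R$ has at least $2J$ zeros, counted with multiplicity, whereas $\deg R<2J$ by~\eqref{eq:J}. So $R\equiv0$, and~\eqref{eq:perp} gives $W=b(-s^2)M^\perp$ with $b\ne0$ and $bh\ge0$. Therefore $\deg b\ge z(p_0)+J$, and
\[
\deg p_0+2J+2m\ge\deg W\ge\deg M^\perp+2z(p_0)+2J.
\]
This is the required inequality $m\ge\gamma(p_0)$.
\end{proof}

For example, the integral and derivative gains of a PID controller move the closed-loop polynomial in the flat space spanned by $B$ and $s^2B$, where $B$ is the plant numerator. Suppose that the plant has relative degree at least two and that the proportional gain is fixed. Then every compact convex set of stabilizing gains has a filter with at most $\deg B$ poles, whatever the order of the plant.

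\section{Planes and contacts along curves}\label{sec:planes}
In this section, $L=\Span\{q_1,q_2\}$ is not flat. Let $Q(t)$ be the matrix with columns $\mathbf q_1,\mathbf q_2$. Then $\Delta=\det Q$ is a nonzero polynomial, and the rational matrix
\[
A=Q'Q^{-1}=\begin{pmatrix}a_{11}&a_{12}\\a_{21}&a_{22}\end{pmatrix}
\]
does not depend on the basis. For a real polynomial $p$, define
\begin{equation}\label{eq:nabla}
\nabla p=(X_p,Y_p)=\mathbf p'-A\mathbf p=Q\,(Q^{-1}\mathbf p)',\qquad
\Gamma_p=\det(\mathbf p,\nabla p).
\end{equation}
The linear map $\nabla$ has kernel $L$, so $\nabla p$ is constant on the coset $p+L$. In particular, for a rational function $\lambda$ and a polynomial $W$,
\begin{equation}\label{eq:forcedpair}
\mathbf W=\lambda\,(tY_p,-X_p)\quad\Longrightarrow\quad
\pair W{\tilde p}=\lambda\,t\,\Gamma_{\tilde p}\qquad(\tilde p\in p+L).
\end{equation}
The same function $\Gamma$ measures the curvature of the stability boundary.

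\begin{lemma}\label{lem:curve}
Let $n>d$, $r\in\Hur_{n-2}$, $t_0>0$, and $\Delta(t_0)\ne0$. Put $p=(s^2+t_0)r$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\Gamma_r(t_0)<0$, some stability region in $p+L$ contains two points whose midpoint is not Hurwitz.
\item If $\Gamma_r(t_0)>0$, there is a convex set $\Omega\subset\Hur_n$, open in $p+L$ and having $p$ in its closure, all of whose weak multipliers satisfy
\begin{equation}\label{eq:forced}
E_WX_p+tO_WY_p\equiv0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q_x=x_1q_1+x_2q_2$ and $\omega_0=\sqrt{t_0}$. For small $x$, the polynomial $p+q_x$ is Hurwitz exactly when its root $\zeta(x)$ near $i\omega_0$ has negative real part. The differential of $\Ree\zeta$ at $x=0$ is
\[
x\longmapsto-\Ree\frac{q_x(i\omega_0)}{2i\omega_0r(i\omega_0)}
=-\frac{\eta(x)}{2|r(i\omega_0)|^2},\qquad
\eta(x)=\det\bigl(\mathbf r(t_0),Q(t_0)x\bigr).
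\]
Complete the nonzero functional $\eta$ to linear coordinates $(\xi,\eta)$. By the implicit function theorem, the stable members near $p$ are those with $\eta>f(\xi)$, where $f$ is smooth and $f(0)=f'(0)=0$.

For $t$ near $t_0$, the member that vanishes at $i\sqrt t$ has parameter
\[
x(t)=-Q(t)^{-1}\mathbf p(t)=(t-t_0)Q(t)^{-1}\mathbf r(t).
\]
At $t_0$ we have $Qx'=\mathbf r\ne0$ and $Qx''=2\nabla r$. Thus $x(t)$ is a regular parametrization of the graph of $f$, and $\eta(x''(t_0))=2\Gamma_r(t_0)$. Hence $f''(0)$ has the sign of $\Gamma_r(t_0)$. Let $\Omega$ be the part of $\{\eta>f(\xi)\}$ in a small open square centered at the origin. It is connected. If $f''(0)<0$, it contains points $(\pm\xi,\eta)$ with $\eta<0$, which proves~(i).

If $f''(0)>0$, then $\Omega$ is convex, and its closure contains $p+q_{x(\tau)}$ for every $\tau$ near $t_0$. The component vector of this polynomial vanishes at $\tau$, so its derivative there is $\nabla p(\tau)$. By~\eqref{eq:contact}, the rational function in~\eqref{eq:forced} vanishes on an interval, and hence identically.
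\end{proof}

\begin{lemma}\label{lem:positive}
If $L$ is a Rantzer plane and $p\in\Hur_n$ with $n\ge2$, then $\Gamma_p(t)>0$ for all $t>0$ with $\Delta(t)\ne0$.
\end{lemma}
\begin{proof}
The Hermite--Biehler theorem~\cite{Holtz} gives $O_p/E_p=c+\sum_jm_j/(\tau_j-t)$, where $c\ge0$, $m_j>0$, and the nonempty sum runs over the simple positive zeros $\tau_j$ of $E_p$. Both
\[
w_p=E_p^2\,(O_p/E_p)'\qquad\text{and}\qquad tw_p+E_pO_p=E_p^2\,(tO_p/E_p)'
\]
are therefore positive, including at the $\tau_j$. Thus $tw_p>\max\{0,-E_pO_p\}$ for $t>0$. Given $t$ with $\Delta(t)\ne0$, let $q\in L$ satisfy $\mathbf q(t)=\mathbf p(t)$. Then $A(t)\mathbf p(t)=\mathbf q'(t)$, so $\Gamma_p(t)=w_p(t)-w_q(t)$. This is positive by~\eqref{eq:rantzer}.
\end{proof}

Let $g$ be the monic least common denominator of $a_{11},a_{12},ta_{21},ta_{22}$. Let $e$ be the product of $g$ and one factor $t-\tau$ for each positive zero $\tau$ of $g$ of odd multiplicity. Thus $e$ has the least degree among the nonzero multiples of $g$ that are nonnegative on $[0,\infty)$. The degree of a rational function will mean the degree of its numerator minus that of its denominator, with $\deg0=-\infty$.

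\begin{proposition}\label{prop:plane}
For a Rantzer plane,
\begin{equation}\label{eq:planevalue}
\nu(L)=\deg e+\max\{0,\ \deg(ta_{11}),\ \deg a_{12},\ \deg(ta_{21}),\ \deg(ta_{22})\}\le2d-2.
\end{equation}
\end{proposition}
\begin{proof}
Denote the middle expression by $m_*$. Define a polynomial $W_p$, depending linearly on $p$, by $\mathbf W_p=e\,(tY_p,-X_p)$. On monomials,
\begin{equation}\label{eq:monomials}
\mathbf W_p=
\begin{cases}
e\,t^{j-1}\,(-t^2a_{21},\ ta_{11}-j),&p=(-s^2)^j,\\
e\,t^{j}\,(j-ta_{22},\ a_{12}),&p=s(-s^2)^j.
\end{cases}
\end{equation}
Hence $\deg W_p\le\deg p+2m_*$ for every $p$. Let $p\in\Hur_n$ with $n>d$, so that $n\ge2$. By~\eqref{eq:forcedpair} and Lemma~\ref{lem:positive}, $W_p$ is a weak multiplier for $\Hur_n\cap(p+L)$. Lemma~\ref{lem:weak} gives $\nu(L)\le m_*$.

For the converse, we prove that, for each $n\ge\max\{4,d+1\}$,
\begin{equation}\label{eq:test}
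\nu_n(L)\le m\quad\Longrightarrow\quad\deg W_{s^n}\le n+2m.
\end{equation}
By~\eqref{eq:monomials}, applying this to a large even $n$ and a large odd $n$ gives $\nu(L)\ge m_*$.

First, $gX_p$ and $gtY_p$ are coprime for all monic $p$ of degree $n$ outside a proper algebraic set. To see this, allow complex coefficients. Since $n\ge4$, the vectors $\mathbf p(\tau)$ and $\mathbf p'(\tau)$ can be prescribed freely at any $\tau\in\mathbb C$. If $\tau g(\tau)\ne0$, a common zero at $\tau$ therefore imposes two independent affine conditions on $p$. The union of these sets over $\tau$ has codimension at least one. If $g(\tau)=0$, then at least one of $ga_{11},ga_{12},gta_{21},gta_{22}$ is nonzero at $\tau$, so a common zero imposes a nontrivial affine condition. If $\tau=0$ and $g(0)\ne0$, the condition $X_p(0)=0$ is nontrivial as well. The last two cases involve finitely many $\tau$, which proves the claim.

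Fix $t_0>0$ with $\Delta(t_0)\ne0$, and let $p$ be monic of degree $n$, close to $(s^2+t_0)(s+1)^{n-2}$, and outside the exceptional set. Adding a small member of $L$ makes $\mathbf p(t_0)$ vanish. The coset $p+L$ thus contains $(s^2+t_0)r$ with $r\in\Hur_{n-2}$, and $\Gamma_r(t_0)>0$ by Lemma~\ref{lem:positive}. If $\nu_n(L)\le m$, the set $\Omega$ of Lemma~\ref{lem:curve}(ii) has a weak multiplier $W$ of degree at most $n+2m$. By~\eqref{eq:forced} and coprimality, $\mathbf W=\lambda g\,(tY_p,-X_p)$ for a nonzero polynomial $\lambda$. By~\eqref{eq:forcedpair} and Lemma~\ref{lem:positive}, $\lambda g\ge0$ on $[0,\infty)$. Hence $\deg(\lambda g)\ge\deg e$, and $\deg W_p\le\deg W\le n+2m$. This holds on a nonempty open set of monic polynomials. Such a set spans all polynomials of degree at most $n$, so~\eqref{eq:test} follows by linearity.

Finally, $\deg\Delta\le d-1$ and $g$ divides $\Delta$, so $\deg e\le2\deg\Delta$. From $\Delta A=Q'\operatorname{adj}Q$ we get $\deg(\Delta a_{12})\le d-1$, while the other three entries have degree at most $d-2$. The maximum in~\eqref{eq:planevalue} is thus at most $d-1-\deg\Delta$, and $m_*\le2d-2$.
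\end{proof}

\section{Unbounded filter order and proof of the main theorems}\label{sec:main}
On a Rantzer plane, the multiplier forced by one boundary arc has the correct sign at all frequencies. On every other plane that is not flat, this fails for a suitable nominal polynomial, and no even factor can repair it.

\begin{proposition}\label{prop:infinite}
Suppose that $L$ is neither flat nor a Rantzer plane, and let $n\ge\max\{6,d+1\}$. Then $L$ has a nonconvex stability region in degree $n$. Moreover, some coset of $L$ contains a two-dimensional, relatively open, convex set $\Omega\subset\Hur_n$ with no weak multiplier of any degree. In particular, $\nu_n(L)=\infty$.
\end{proposition}
\begin{proof}
We first reduce to a plane. Suppose $\dim L\ge3$. Take a plane $L_0\subset L$ that is not flat, with its operator $\nabla$ and determinant $\Delta$, and take $q_0\in L\setminus L_0$. Choose $t_1>0$ with $\Delta(t_1)\ne0$ and $\nabla q_0(t_1)\ne0$. After subtracting a member of $L_0$, we have $\mathbf q_0(t_1)=0$ and $\mathbf q_0'(t_1)\ne0$. Choose a basis $q_1,q_2$ of $L_0$ with $\det(\mathbf q_1,\mathbf q_0')(t_1)>0$. For $q=q_1+Cq_0$, the vector $\mathbf q(t_1)$ does not depend on $C$, whereas $w_q(t_1)\to\infty$ as $C\to\infty$. For large $C$, the plane $\Span\{q,q_2\}$ is therefore neither flat nor a Rantzer plane. It suffices to treat this plane, since we shall obtain nonconvexity in the form of Lemma~\ref{lem:curve}(i).

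So let $\dim L=2$, and let $q\in L$ violate~\eqref{eq:rantzer} at $t_1$. Then $O_q\not\equiv0$. After moving $t_1$ slightly and scaling $q$, we may assume that $\mathbf q(t_1)=(\kappa,1)$ and that $\Delta$ has no zero on an open interval $I\subset(0,\infty)$ containing $t_1$. We construct $r\in\Hur_{n-2}$ such that $\Gamma_r$ takes both signs on $I$. The violation allows us to choose $u$ with
\[
\max\{0,-\kappa/t_1\}<1/u<w_q(t_1).
\]
Then $r_2=s^2+us+t_1+\kappa u$ is Hurwitz, $\mathbf r_2(t_1)=u\,\mathbf q(t_1)$, and
\[
\Gamma_{r_2}(t_1)=u-u^2w_q(t_1)<0.
\]
Take $t_2\in I\setminus\{t_1\}$ and put $r_4=(s^2+\varepsilon s+t_2)r_2$. Its component vector is
$(t_2-t)\mathbf r_2+\varepsilon(-tO_{r_2},E_{r_2})$. Hence
\[
\Gamma_{r_4}(t_1)=(t_2-t_1)^2\Gamma_{r_2}(t_1)+O(\varepsilon),\qquad
\Gamma_{r_4}(t_2)=\varepsilon\,|r_2(i\sqrt{t_2})|^2+O(\varepsilon^2).
\]
These values have opposite signs for small $\varepsilon>0$. The signs persist for $(1+\delta s)^{n-6}r_4$ with small $\delta>0$, and they are unaffected by making this polynomial monic. This gives $r$. Lemma~\ref{lem:curve}(i), with $t_0=t_1$, now provides a nonconvex stability region.

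Let $t_*\in I$ be a point where $\Gamma_r$ changes sign. For $t_0\in I$ with $\Gamma_r(t_0)>0$, put $p=(s^2+t_0)r$. Then
\[
\nabla p=(t_0-t)\nabla r-\mathbf r,\qquad\Gamma_p=(t_0-t)^2\Gamma_r.
\]
Since $\mathbf r(t_*)\ne0$, we can choose $t_0$ so that $\nabla p(t_*)\ne0$. Let $\Omega$ be given by Lemma~\ref{lem:curve}(ii). The function $\Gamma_p$ changes sign at $t_*$. For $\tilde p\in\Omega$ close to $p$, the function $\Gamma_{\tilde p}$ therefore has a zero $\tau\in I$ with $\nabla p(\tau)\ne0$. Because $Q(\tau)$ is invertible, the affine function
\[
\hat p\longmapsto\Gamma_{\hat p}(\tau)=\det\bigl(\hat{\mathbf p}(\tau),\nabla p(\tau)\bigr)
\]
is not constant on $p+L$. It vanishes at the interior point $\tilde p$ of $\Omega$. Hence there are $p_+,p_-\in\Omega$ with $\Gamma_{p_+}>0>\Gamma_{p_-}$ on a neighborhood of $\tau$.

By~\eqref{eq:forced}, a weak multiplier for $\Omega$ has the form $\mathbf W=\lambda\,(tY_p,-X_p)$ with $\lambda$ rational. By~\eqref{eq:forcedpair}, both $\lambda\Gamma_{p_+}$ and $\lambda\Gamma_{p_-}$ are nonnegative near $\tau$. Thus $\lambda\equiv0$, which is impossible. The last assertion follows from Lemma~\ref{lem:weak}.
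\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Assume~(d). If $L$ is flat, then~(c) is Lemma~\ref{lem:cells}, and~(a) follows from the segment theorem or from Proposition~\ref{prop:flat}, since $k\le d$. If $L$ is a Rantzer plane, then~(c) follows from Rantzer's theorem and~(a) from Proposition~\ref{prop:plane}. Clearly~(a) implies~(b). By Proposition~\ref{prop:infinite}, each of~(b) and~(c) implies~(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
By Theorem~\ref{thm:finite}, only flat spaces and Rantzer planes need be considered. The segment theorem and Proposition~\ref{prop:flat} show that the flat spaces with $\nu(L)=0$ are those in~(i) and~(ii).

For $q=x+y(s-cs^2)$ one has $\mathbf q=(x+cty,y)$ and $w_q=-cy^2$. The space in~(iii) is therefore a Rantzer plane. Its matrix $A$ has $a_{12}=c$ and all other entries zero, so~\eqref{eq:planevalue} gives $\nu(L)=0$.

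Conversely, let $L$ be a Rantzer plane with $\nu(L)=0$. By~\eqref{eq:planevalue}, $a_{11},a_{12},ta_{21},ta_{22}$ are polynomials, the first is zero, and the other three are constants $c,c_1,c_2$. Every $q\in L$ thus satisfies
\begin{equation}\label{eq:ode}
E_q'=cO_q,\qquad tO_q'=c_1E_q+c_2O_q.
\end{equation}
Since $\Delta'/\Delta=\operatorname{tr}A=c_2/t$, the polynomial $\Delta$ is a constant multiple of $t^{c_2}$, and $c_2\ge0$. At each $t>0$ the value $\mathbf q(t)=(E,O)$ is arbitrary, so~\eqref{eq:rantzer} becomes
\[
c_1E^2+c_2EO-ctO^2\le\max\{0,-EO\}\qquad(E,O\in\R,\ t>0).
\]
Taking $E=0$ gives $c\ge0$. Taking $E=1$ and letting first $t\to0$ and then $O\to\infty$ gives $c_2\le0$. Hence $c_2=0$ and $\Delta(0)\ne0$. Some $q\in L$ then has $E_q(0)\ne0$, and~\eqref{eq:ode} at $t=0$ gives $c_1=0$. The solutions of~\eqref{eq:ode} are now exactly the members of $\Span\{1,s-cs^2\}$.
\end{proof}

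\begin{proof}[Proof of Corollary~\ref{cor:coeff}]
The first case follows from Theorem~\ref{thm:zero}. Suppose that $S$ contains an even index $a$ and an odd index $b$. Then $L_S$ is not flat, so Proposition~\ref{prop:infinite} applies if $|S|\ge3$. If $S=\{a,b\}$, then
\[
A=\frac1{2t}\begin{pmatrix}a&0\\0&b-1\end{pmatrix},\qquad
tw_q=\frac{b-a-1}{2}\,E_qO_q\quad(q\in L_S).
\]
Thus $L_S$ is a Rantzer plane exactly when $|a-b|=1$, and Proposition~\ref{prop:infinite} applies otherwise. If $|a-b|=1$ and $a\ne0$, then $e=t$ and~\eqref{eq:planevalue} gives $\nu(L_S)=1$. Since $n>\max\{a,b\}$, formula~\eqref{eq:monomials} gives $\deg W_{s^n}=n+1$. Hence $\nu_n(L_S)\ne0$ by~\eqref{eq:test}.
\end{proof}

\section{A sixth-order example}\label{sec:example}
Release two coefficients of $(s+1)^6$ and consider
\begin{equation}\label{eq:example}
p(s)=s^6+6s^5+15s^4+vs^3+15s^2+6s+u.
\end{equation}
Then $E_p=u-f(t)$ with $f(t)=t^3-15t^2+15t$, and $O_p=6-vt+6t^2$. Let $\Omega$ be the open set given by
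\begin{equation}\label{eq:region}
v=6\left(\tau+\frac1\tau\right),\qquad\frac12<\tau<\frac23,\qquad0<u<f(\tau).
\end{equation}
The zeros of $O_p$ are $\tau$ and $1/\tau$. Since $f<0$ on $[3/2,2]$, we have $E_p(0)>0$, $E_p(\tau)<0$, and $E_p(1/\tau)>0$. The zeros of $E_p$ and $O_p$ interlace, so every member of $\Omega$ is Hurwitz. Along the upper boundary $u=f(\tau)$,
\[
\frac{d}{d\tau}\frac{du}{dv}=\frac{\tau\,(15\tau-5-2\tau^2-5\tau^3+\tau^4)}{(1-\tau^2)^2}>0,
\]
because $15\tau-5\ge5/2$ and $2\tau^2+5\tau^3\le64/27$. As $v$ decreases with $\tau$, this boundary is the graph of a concave function on $13<v<15$. Hence $\Omega$ is convex.

Let $W$ be a weak multiplier for $\Omega$. Applying~\eqref{eq:contact} along the upper boundary gives $(t^2-10t+5)E_W=2(t^2-1)O_W$ identically. Thus, for a nonzero polynomial $\lambda$,
\[
\pair Wp=\lambda(t)\Bigl(2(t^2-1)\bigl(u-f(t)\bigr)+t(t^2-10t+5)(6-vt+6t^2)\Bigr).
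\]
The second factor equals $-2u<0$ at $t=0$ and $4(v-12)>0$ at $t=1$. For a given point of $\Omega$, it therefore vanishes at some $t_*\in(0,1)$. Small changes of $u$ give it either sign near $t_*$, which forces $\lambda\equiv0$. So no weak multiplier exists.

By Lemma~\ref{lem:weak}, for every $m$ there is a convex polygon in~\eqref{eq:region} that has no filter with $m$ or fewer poles. In contrast, every closed rectangle in~\eqref{eq:region} with sides parallel to the axes has a common sextic numerator by~\cite[Theorem~2.1]{Sextic}.

\section{Conclusion}
For monic convex families with prescribed uncertainty directions, a uniform bound on the number of filter poles is equivalent to convexity of all stability regions. When such a bound exists, it is independent of the degree of the family. Equal-degree synthesis in all degrees is confined to segments, to perturbations of one parity, and to the planes $\Span\{1,s-cs^2\}$ with $c\ge0$. For these planes, an explicit weak numerator has components $(tO_p',\,cO_p-E_p')$, and Lemma~\ref{lem:weak} makes it strict on any stable compact convex subset of $p+L$.

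All statements concern the worst case over nominal polynomials and convex parameter sets, so an individual family may need fewer poles. We do not determine $\nu_n(L)$ for every space in each individual degree, and we do not treat an uncertain leading coefficient.

\end{document}
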